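# A Short Proof of the Probabilistic Serial Theorems under Submodular Constraints on Goods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fujishige, Sano, and Zhan (2018) extended the probabilistic serial (PS) mechanism to random assignment problems in which the supply of goods is a base of an integral polymatroid. In their model preferences are strict and complete, demands are positive integers, and total supply does not exceed total demand. We give a short, self-contained proof of their main result in this model.

- (1) The PS solution is an ordinally efficient and normalized envy-free expected allocation.
- (2) It is a weak Nash equilibrium if no good has exactly one recipient, and the mechanism is weakly strategy-proof for matroids and unit demands.

Both parts of (2) follow from one comparison of exhaustion times and one submodular inequality. The same argument shows that, with unit demands, the mechanism is lexicographically strategy-proof for every integral polymatroid in the model.

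**Key Words and Phrases:** Random assignment, probabilistic serial mechanism, polymatroids, weak strategy-proofness, weak Nash equilibrium

## 1 INTRODUCTION

When indivisible goods must be shared without payments, a lottery is a common way to treat the agents fairly. The probabilistic serial (PS) mechanism of Bogomolnaia and Moulin [2] finds the probabilities by letting all agents simultaneously eat their favorite remaining goods. Fujishige, Sano, and Zhan [6] carried the mechanism over to supplies that may be any base of an integral polymatroid.

Their main result, for strict preferences and total supply at most total demand, consists of the following assertions [6, Theorems 5.1, 5.2, 6.3, and 6.5].

- (1) For arbitrary positive integer demands, the PS solution is an ordinally efficient and normalized envy-free expected allocation.
- (2) If no good has exactly one recipient in the PS solution, then that solution is a weak Nash equilibrium.
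- (3) For matroids and unit demands, the mechanism is weakly strategy-proof.

In this paper we prove all three from the definitions. The difficulty lies in (2) and (3), and we obtain both from a single statement, Theorem 6.1:

> If agent $i$ gains by misreporting, even in the lexicographic sense, then in the truthful solution she is the only recipient of some good, and her share of it is a positive integer smaller than her demand.

The first half of this conclusion gives (2). The second half is impossible for a unit demand, which gives (3).

The proof in [6] follows the truthful and the manipulated executions side by side. It needs a monotonicity lemma for saturated sets, a three-case induction over the critical times of both executions, and a limit argument with an auxiliary vector [6, Lemmas 3.3, 6.1, and 6.2]. A second induction runs along the manipulator's list, and matroids require a further case analysis [6, Lemma 6.4]. Our proof uses none of these steps. We take the earliest goods whose exhaustion is delayed by the misreport, and we compare the two final allocations on those goods.

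Section 2 illustrates the idea. Section 3 proves the one inequality on polymatroids that we need, and Section 4 states the model and discusses earlier work. Section 5 treats efficiency and fairness, and Section 6 treats incentives. Section 7 shows that a lottery realizes the solution, and Section 8 concludes.

## 2 MOTIVATION AND EXAMPLES

In the PS mechanism each agent eats at a speed equal to her demand. Call a good *delayed* by a misreport if it is exhausted later than under truthful reports. Precise definitions follow in Sections 3–6.

*Example 2.1* (Kojima [10]). There is one copy of each of four goods, and two agents have demand two. Their lists are $(e_1,e_2,e_3,e_4)$ and $(e_2,e_3,e_1,e_4)$. The goods $e_1,\dots,e_4$ are exhausted at times $(\frac12,\frac12,\frac34,1)$, and agent 1 receives $(1,0,\frac12,\frac12)$.

If she reports $(e_2,e_1,e_3,e_4)$, the times become $(\frac34,\frac14,\frac34,1)$, and she receives the better vector $(1,\frac12,0,\frac12)$. The only delayed good is $e_1$. She can afford to delay it because she is its only recipient.

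With fixed supplies, a competitor who eats a delayed good for longer does so at someone else's expense. With submodular constraints, the supply of that good may itself grow.

*Example 2.2.* The available sets of goods are $\{a,c\}$ and $\{b,c\}$. Two agents with unit demands have lists $(a,b,c)$ and $(b,a,c)$. The amounts of $a,b,c$ eaten are $(\frac12,\frac12,1)$. If agent 1 reports $(c,a,b)$, they become $(0,1,1)$.

Both $a$ and $b$ are delayed from time $\frac12$ to time $1$, and the supply of $b$ doubles. The supply of the set $\{a,b\}$, however, does not increase.

We will therefore treat all the earliest delayed goods together.

## 3 DEFINITIONS AND PRELIMINARIES

Let $E$ be a nonempty finite set. An *integral polymatroid* $(E,\rho)$ is given by a nondecreasing function $\rho:2^E\to\mathbb Z_{\ge0}$ with $\rho(\emptyset)=0$ and
$$\rho(A)+\rho(B)\ge\rho(A\cup B)+\rho(A\cap B)\qquad(A,B\subseteq E).$$
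It is a *matroid* if $\rho(\{e\})\le1$ for every $e\in E$.

Write $x(A)=\sum_{e\in A}x(e)$. A vector $x\in\mathbb R^E_{\ge0}$ is *independent* if $x(A)\le\rho(A)$ for all $A\subseteq E$. A set for which equality holds is *$x$-tight*. An independent vector for which $E$ is tight is a *base*.

The next lemma is the standard uncrossing computation (see, e.g., [5]), written for two vectors. It is our only use of submodularity.

**LEMMA 3.1.** *Let $x$ and $y$ be independent, let $A$ be $x$-tight, and let $B$ be $y$-tight. Then*
$$y(A\setminus B)\ \le\ \rho(A\cup B)-\rho(B)\ \le\ \rho(A)-\rho(A\cap B)\ \le\ x(A\setminus B).\tag{1}$$
*In particular, unions and intersections of $x$-tight sets are $x$-tight.*

(Proof) The outer inequalities follow from $y(A\setminus B)=y(A\cup B)-\rho(B)$ and $x(A\setminus B)=\rho(A)-x(A\cap B)$. The middle one is submodularity. If $y=x$, then equality holds throughout (1), so $A\cup B$ and $A\cap B$ are tight. $\square$

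Thus every independent $x$ has a largest tight set, denoted by $\operatorname{sat}(x)$.

## 4 DESCRIPTION OF THE PROBLEM

### 4.1 The model

Let $N=\{1,\dots,n\}$ be the set of agents and $E$ the set of types of goods. Agent $i$ has a demand $d(i)\in\mathbb Z_{>0}$. Supplies are described by an integral polymatroid $(E,\rho)$. As in [6], we assume throughout that
$$0<\rho(E)\le d(N).$$

For an $N\times E$ matrix $Q$, let $Q_i$ be its $i$th row and put $x_Q=\sum_iQ_i$. Define the polytope
$$\mathbf F=\{Q\in\mathbb R_{\ge0}^{N\times E}\mid Q_i(E)\le d(i)\ \ (i\in N),\ \ x_Q\text{ is a base}\}.$$
Its integer points form the set $\mathbf A$ of *feasible allocations*. An *expected allocation* is the mean of a lottery on $\mathbf A$, that is, a point of $\operatorname{Conv}(\mathbf A)\subseteq\mathbf F$. Agent $i$ is a *recipient* of $e$ in $Q$ if $Q(i,e)>0$.

### 4.2 Preferences and stochastic dominance

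Each agent $i$ has a list $L^i$, which is a strict linear order $\succ_i$ of $E$ with the best good first. For $p,q\in\mathbb R^E$, write $q\succeq_i^{\rm sd}p$ if $q(U)\ge p(U)$ for every initial segment $U$ of $L^i$. If also $q\ne p$, then $q$ *sd-dominates* $p$ for agent $i$.

We call $q$ *lexicographically better* than $p$ for agent $i$ if $q\neq p$ and $q(g)>p(g)$ at the first good $g$ of $L^i$ where they differ. If $q$ sd-dominates $p$, then it is lexicographically better, as the segment ending at $g$ shows.

An expected allocation $P$ is *ordinally efficient* if no expected allocation $Q\ne P$ has $Q_i\succeq_i^{\rm sd}P_i$ for all $i$. It is *normalized envy-free* if $P_i/d(i)\succeq_i^{\rm sd}P_j/d(j)$ for all $i,j$.

The solution $P$ that a mechanism returns for the true lists is a *weak Nash equilibrium* if no agent $i$ can obtain a row that sd-dominates $P_i$ by changing only her own report. The mechanism is *weakly strategy-proof* if this holds for every profile of lists. It is *lexicographically strategy-proof* if no such change ever gives her a lexicographically better row. These comparisons always use her true list.

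### 4.3 Historical remarks

Bogomolnaia and Moulin [2] treated unit demands and one copy of each good. Kojima [10] and Heo [9] studied multi-unit demands, and Budish et al. [3] studied laminar constraints. The submodular model of [6] is developed further in [7, 8]. Balbuzanov [1] allows arbitrary constraints. Sandholtz and Tai [11] prove weak strategy-proofness for unit demands with lower and upper quotas on goods, a case we return to in Section 6.2. We know of no proof of assertions (2) and (3) in their full generality other than that of [6].

The argument closest to ours is that of Schulman and Vazirani [12, Theorems 2 and 7]. For fixed supplies, they exclude lexicographic gains by an agent or a coalition whose demand is at most the smallest supply. Choosing a delayed good with the least exhaustion time is a device from their Lemma 3. The principle that competitors reach such a good no later and eat it for longer appears in [2, 6, 12]. Moreover, [6, Lemma 6.2] bounds the supply of a single good that the manipulator has moved down her list.

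Our contribution is to apply Lemma 3.1 to the whole set of earliest delayed goods. This requires no information about the form of the misreport, and the equality case of the lemma yields the integrality needed for unit demands.

## 5 AN ORDINALLY EFFICIENT AND FAIR SOLUTION

The following is the mechanism of [6, Algorithm 1] in continuous time. We discard goods of rank zero at the outset, which does not affect the output.

**Algorithm 1: Extended PS Solution**

**Step 0:** Start at time $0$ with the zero matrix $P$.

**Step 1:** Let $S=\operatorname{sat}(x_P)$. If $S=E$, return $P$.

**Step 2:** Simultaneously for all agents $i$, increase $P(i,e)$ at rate $d(i)$, where $e$ is the first good of $L^i$ outside $S$. Continue as long as $x_P$ stays independent, and then go to Step 1.

In Step 2 the subsets of $S$ keep their totals, while every other set starts with slack. The step ends at the first moment when one of these other sets becomes tight. Hence $\operatorname{sat}(x_P)$ is constant during the step and grows strictly at its end. The algorithm stops when $E$ becomes tight, at time $T=\rho(E)/d(N)\le1$. Since $P_i(E)=d(i)T$, the output lies in $\mathbf F$. It is therefore an expected allocation by Theorem 7.1, whose proof uses only Lemma 3.1.

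From now on $P$ denotes the output. Let $x_t$ be the vector of amounts eaten by time $t\in[0,T]$, and put $S_t=\operatorname{sat}(x_t)$. The *exhaustion time* $\tau_e$ is the first $t$ with $e\in S_t$, so that
$$S_t=\{e\in E\mid\tau_e\le t\}.$$
For $X\subseteq E$ put $\tau_X=\max_{e\in X}\tau_e$, with $\tau_\emptyset=0$.

**LEMMA 5.1.**

- (a) *Each $S_t$ is $x_P$-tight, and $\rho(X)>\rho(S_t)$ whenever $X\supsetneq S_t$.*
- (b) *If $U=\{f\mid f\succ_ie\}$, then $P(i,e)=d(i)\max\{0,\tau_e-\tau_U\}$. In particular, $P(i,e)>0$ implies $\tau_f<\tau_e$ for all $f\succ_ie$.*
- (c) *We have $P_i(X)\le d(i)\tau_X$ for all $X\subseteq E$, with equality if $X$ is an initial segment of $L^i$.*

(Proof) (a) Nothing in $S_t$ is eaten after time $t$, so $x_P(S_t)=x_t(S_t)=\rho(S_t)$. A set $X\supsetneq S_t$ is not $x_t$-tight, so $\rho(X)>x_t(X)\ge x_t(S_t)=\rho(S_t)$.

(b) Agent $i$ eats $e$ exactly at the times $t$ with $\tau_U\le t<\tau_e$.

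(c) Nobody eats from $X$ after time $\tau_X$. Before that time some good of $X$ is available, so agent $i$ eats from $X$ if it is an initial segment of her list. $\square$

### 5.1 Ordinal efficiency

We use an earliest violation, in the manner of [12, Theorem 1].

**THEOREM 5.2.** *The solution $P$ is ordinally efficient.*

(Proof) Suppose that $Q\in\mathbf F$, $Q\ne P$, and $Q_i\succeq_i^{\rm sd}P_i$ for all $i$. Both matrices have total $\rho(E)$, so $Q(i,e)<P(i,e)$ for some pair $(i,e)$. Choose such a pair with $\tau_e$ least.

Since $Q_i\succeq_i^{\rm sd}P_i$, some $f\succ_ie$ has $Q(i,f)>P(i,f)$. Put $t=\tau_f$. Lemma 5.1(b) gives $t<\tau_e$. Hence $Q\ge P$ on all columns in $S_t$, with strict inequality at $(i,f)$. Then $x_Q(S_t)>x_P(S_t)=\rho(S_t)$, a contradiction. $\square$

### 5.2 Envy-freeness

This is the usual argument [2, 6, 12].

**THEOREM 5.3.** *The solution $P$ is normalized envy-free.*

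(Proof) For every initial segment $U$ of $L^i$ and every $j\in N$, Lemma 5.1(c) gives $P_i(U)/d(i)=\tau_U\ge P_j(U)/d(j)$. $\square$

## 6 STRATEGY-PROOFNESS

### 6.1 The earliest delayed goods

Suppose that one agent, say agent 1, reports an arbitrary list while the others keep theirs. We write $\bar P$, $\bar\tau$, and $\bar S_t$ for the objects of the new execution. The symbols $L^i$ and $\succ_i$ still refer to the true lists. A good $e$ is *delayed* if $\bar\tau_e>\tau_e$.

**THEOREM 6.1.** *Suppose that $\bar P_1$ is lexicographically better than $P_1$ for agent 1. Then there is a good $a$ whose only recipient in $P$ is agent 1, and $P(1,a)$ is an integer with $0<P(1,a)<d(1)$.*

(Proof) (I) *Some good is delayed.* Let $g$ be the first good of $L^1$ at which $\bar P_1$ and $P_1$ differ, and let $W$ be the initial segment of $L^1$ ending at $g$. Then $\bar P_1\ge P_1$ on $W$, strictly at $g$. By Lemma 5.1(c),
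$$d(1)\bar\tau_W\ \ge\ \bar P_1(W)\ >\ P_1(W)\ =\ d(1)\tau_W,$$
so $W$ contains a delayed good. Define
$$t=\min\{\tau_e\mid e\in E\text{ is delayed}\},\qquad Z=S_t\setminus\bar S_t=\{e\mid\tau_e\le t<\bar\tau_e\}.$$
By the choice of $t$, the set $Z$ consists exactly of the delayed goods $e$ with $\tau_e=t$. In particular, $Z\ne\emptyset$ and $t<T\le1$.

(II) *Nobody loses on $Z$.* We claim that for all $i\in N$ and $e\in Z$,
$$\bar P(i,e)\ge P(i,e),\quad\text{strictly if }i\ne1\text{ and }P(i,e)>0.\tag{2}$$
We may assume $P(i,e)>0$. Let $U=\{f\mid f\succ_ie\}$. By Lemma 5.1(b), every $f\in U$ has $\tau_f<t$, so $U$ contains no delayed good.

If $i\ne1$, then agent $i$ uses the same list in both executions. Since $\bar\tau_U\le\tau_U$ and $\bar\tau_e>\tau_e$, Lemma 5.1(b) gives $\bar P(i,e)>P(i,e)$.

If $i=1$, then $e\in W$, for otherwise $U$ would include $W$, which contains a delayed good. Hence $\bar P(1,e)\ge P(1,e)$.

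(III) *The supply of $Z$ does not increase.* Put $k=\rho(S_t\cup\bar S_t)-\rho(\bar S_t)$. Since $Z\ne\emptyset$, Lemma 5.1(a) for the new execution shows that $k$ is a positive integer. The set $S_t$ is $x_P$-tight and $\bar S_t$ is $x_{\bar P}$-tight, so Lemma 3.1 gives
$$x_{\bar P}(Z)\ \le\ k\ \le\ x_P(Z).\tag{3}$$

Summing (2) over $N\times Z$ and comparing with (3), we see that all these inequalities are equalities. Thus no agent other than agent 1 is a recipient in $P$ of a good of $Z$, and $P_1(Z)=k$.

All goods $e\in Z$ have the same $\tau_e$. By Lemma 5.1(b), agent 1 is therefore a recipient of only one of them, say $a$. Finally, Lemma 5.1(c) gives $P(1,a)=k\le d(1)t<d(1)$. $\square$

In Example 2.1 we have $t=\frac12$, $Z=\{e_1\}$, and $k=1=d(1)-1$.

### 6.2 Weak Nash equilibria and unit demands

An sd-dominating row is lexicographically better, so both incentive theorems of [6] follow at once.

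**COROLLARY 6.2.** *If no good has exactly one recipient in $P$, then $P$ is a weak Nash equilibrium.*

(Proof) The good $a$ of Theorem 6.1 cannot exist for any agent. $\square$

**COROLLARY 6.3.** *For unit demands and any integral polymatroid with $0<\rho(E)\le n$, in particular for any such matroid, Algorithm 1 is lexicographically strategy-proof and hence weakly strategy-proof.*

(Proof) Apply Theorem 6.1. No integer lies strictly between $0$ and $1$. $\square$

For example, let $\ell\le u$ be nonnegative integer vectors of lower and upper quotas with $\ell(E)\le n\le u(E)$. Then
$$\rho(X)=\ell(X)+\min\{u(X)-\ell(X),\ n-\ell(E)\}$$
defines an integral polymatroid with $\rho(E)=n$. Its independent vectors are given by $0\le x\le u$ and $x(X)\le n-\ell(E\setminus X)$ for all $X\subseteq E$. These are the constraints on goods in the unit-demand mechanism of Sandholtz and Tai [11, Proposition 3 and Definition 2]. Hence Corollary 6.3 also gives the weak strategy-proofness in their Theorem 1.

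### 6.3 Coalitions

Footnote 8 of [6] asks how the lexicographic results of [12] adapt to submodular constraints. Corollary 6.3 is one such adaptation, and the same proof gives a version for coalitions. Let $\delta$ be the least positive value of $\rho(X)-\rho(Y)$ over $Y\subseteq X\subseteq E$. For fixed positive supplies, $\delta$ is the smallest supply, so the hypothesis $d(C)\le\delta$ below becomes the inequality in [12, Theorem 7].

**THEOREM 6.4.** *Let $C\subseteq N$ satisfy $d(C)\le\delta$. No joint misreport by $C$ gives some member a lexicographically better row while giving every member a row that is unchanged or lexicographically better.*

(Proof) Suppose that one does, and follow the proof of Theorem 6.1. Part (I) gives each member who gains her own segment $W$ containing a delayed good. Define $t$ and $Z$ as before.

In part (II), the argument for agent 1 applies to each member who gains, and the weak inequality is trivial for the other members. The argument for $i\ne1$ applies to every $i\notin C$. Part (III) then shows that all recipients in $P$ of goods of $Z$ belong to $C$, and that
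$$\delta\le k=\sum_{i\in C}P_i(Z)\le d(C)\,t<d(C),$$
a contradiction. $\square$

## 7 EXISTENCE OF A LOTTERY

It remains to show that every point of $\mathbf F$ is an expected allocation. This is a special case of Edmonds' polymatroid intersection theorem [4], and [6] deduces it from a cited integrality theorem for independent flows. For completeness we prove it by the alternating-cycle argument familiar from the Birkhoff–von Neumann theorem.

**THEOREM 7.1.** $\mathbf F=\operatorname{Conv}(\mathbf A)$.

(Proof) We show that every extreme point $Q$ of $\mathbf F$ is integral. Put two goods in the same *block* if they belong to the same $x_Q$-tight sets. Every tight set is then a union of blocks.

The block of $e$ is $X\setminus Y$, where $X$ is the intersection of the tight sets containing $e$ and $Y$ is the union of those avoiding $e$. By Lemma 3.1, its total $x_Q(X\setminus Y)=\rho(X)-\rho(X\cap Y)$ is an integer.

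Form a bipartite multigraph on the agents and the blocks. For each non-integral entry $Q(i,e)$, it has one edge joining $i$ to the block of $e$. A vertex with an integral total cannot have degree one, so every leaf is an agent with $Q_i(E)<d(i)$. If there is any edge, there is therefore a cycle (possibly two parallel edges) or a path joining two such agents.

Let $D$ be the matrix with entries alternately $+1$ and $-1$ along this cycle or path, and zero elsewhere. The entries of $D$ sum to zero on each block, and hence on each tight set, including $E$. They also sum to zero in each row with $Q_i(E)=d(i)$, and $D$ vanishes wherever $Q$ does. Thus $Q\pm\varepsilon D\in\mathbf F$ for small $\varepsilon>0$, contrary to extremality. So there is no edge, and $Q$ is integral. $\square$

## 8 CONCLUDING REMARKS

In the model of Section 4.1 we have proved the following.

- (1) The extended PS solution is an ordinally efficient and normalized envy-free expected allocation (Theorems 5.2, 5.3, and 7.1).
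- (2) It is a weak Nash equilibrium when no good has exactly one recipient (Corollary 6.2).
- (3) With unit demands the mechanism is weakly, and even lexicographically, strategy-proof, for integral polymatroids as well as matroids (Corollary 6.3).

These statements contain the main result of [6] in full. The separate algorithmic result that the lottery can be computed in strongly polynomial time [6, Theorem 7.2] is neither used nor reproved here.
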